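\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Large deviations for the WLSE of the Heston process]
{Large deviations for the weighted least squares estimator of the subcritical Heston process}
\author{Claude}
\date{Autonomous unpublished manuscript}

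\begin{abstract}
The four drift parameters of a subcritical Heston process can be estimated by least squares with weight $1/(X+c)$, where $X$ is the variance. We let $c$ tend to zero subexponentially in the horizon, and we prove a large deviation principle for every value $a>0$ of the dimension of $X$. The rate functions for the two parameters of $X$ are computed in closed form. If $a<2$, the rate function for $a$ jumps at the true value, and the height of the jump is optimal among all estimators. If $a>2$, the estimator has the same Gaussian limit as the maximum likelihood estimator, but different tails. Its far lower tail for $a$ is always exponentially lighter, and its rate function for $a$ dominates that of maximum likelihood if and only if $a\geq 16/3$.
\end{abstract}

\maketitle

\section{Introduction}

In the model of Heston \cite{Hes}, the variance of an asset is a Cox--Ingersoll--Ross (CIR) process. Calibration often gives parameters for which this process reaches zero, so it is useful to have estimators that work on both sides of that threshold. With $X_t$ the variance and $Y_t$ the log-price, the model reads
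\begin{equation}\label{heston}
\left\{
\begin{aligned}
\mathrm{d}X_t&=(a+bX_t)\dd t+2\sqrt{X_t}\dd B_t,\\
\mathrm{d}Y_t&=(\alpha+\beta X_t)\dd t+2\sqrt{X_t}\,\big(\rho\dd B_t+\sqrt{1-\rho^2}\dd W_t\big),
\end{aligned}
\right.
\end{equation}
where $B$ and $W$ are independent Brownian motions. Throughout, $a>0$, $b<0$, $|\rho|<1$ and $X_0=x_0>0$. The parameter $\theta=(a,b,\alpha,\beta)$ is estimated from the path on $[0,T]$.

For $a>2$, the maximum likelihood estimator (MLE) $\wt\theta_T$ is well understood. Its central limit theorem (CLT) is in Barczy and Pap \cite{BP}, and its moderate deviations are in \cite{dRm}. Zani \cite{Z} proved large deviation principles (LDP) for the MLE of one of $a,b$ when the other is known, and du Roy de Chaumaray \cite{dRl} obtained the LDP for the pair $(\wt a_T,\wt b_T)$. For $a<2$, the integral of $1/X$ explodes when $X$ first reaches zero, and the MLE has to be modified by means of a stopping time, see Overbeck \cite{Ov}.

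To cover all $a>0$ with one formula, du Roy de Chaumaray \cite{dR} adapted an idea of Wei and Winnicki \cite{WW}. Let $c>0$ and $C_t=X_t+c$. The weighted least squares estimator (WLSE) $\wh\theta_T$ is defined by
\begin{equation}\label{est}
\Gamma_T\binom{\wh a_T}{\wh b_T}=\int_0^T\binom{1}{X_t}\frac{\mathrm{d}X_t}{C_t},
\qquad
\Gamma_T\binom{\wh\alpha_T}{\wh\beta_T}=\int_0^T\binom{1}{X_t}\frac{\mathrm{d}Y_t}{C_t},
\end{equation}
where $\Gamma_T=\int_0^T(1,X_t)^\intercal(1,X_t)\,C_t^{-1}\dd t$. The value $c=0$ gives the MLE. It is proved in \cite{dR} that the WLSE is strongly consistent and asymptotically normal. It is also shown there that, for $a>2$ and a single unknown parameter, its variance exceeds that of the MLE, and simulations point towards small values of $c$.

This suggests that the weight is a price paid for generality, which disappears with $c$. We ask whether the same is true of the probability of a large error. \emph{Does the weight leave a trace in the tails when $c$ tends to zero, and can it do better than maximum likelihood?} The answer to both questions is yes. The MLE can be misled by a path whose final value $X_T$ is exponentially small, and the weight removes this possibility. The WLSE can instead be misled by a short stay of the path near the level $c$, whose cost has a finite limit as $c\to0$. We compute this cost exactly.

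As far as we know, no LDP was available for the WLSE, nor for the joint estimation of $a$ and $b$ when $a\le2$. The closest work is \cite{dRl}, and some branches of our rate functions already appear there, as indicated below. That paper also improves the tails of the MLE by deleting a boundary term from it. The resulting estimators still involve $\int_0^T\mathrm{d}t/X_t$, so they are not available for $a<2$. The proofs in \cite{dRl} rest on an explicit Laplace transform, which we do not have here. Our upper bound uses test functions in the manner of Donsker and Varadhan \cite{DV}, and our lower bound uses a change of probability in three phases. The last phase produces an affine piece in the rate function for $b$, as is familiar for the Ornstein--Uhlenbeck process \cite{FP}.

Section 2 states the results. Section 3 shows that the asymptotic variance always favors a smaller $c$. Section 4 collects technical lemmas, Sections 5 to 7 contain the proofs, and Section 8 gives some numerical values.

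\section{Main results}

Unless $c$ is said to be fixed, we take $c=c_T\in(0,1)$ deterministic, with
\begin{equation}\label{H}
c_T\longrightarrow0\qquad\text{and}\qquad T^{-1}\log c_T\longrightarrow0
\end{equation}
as $T\to\infty$. One may think of $c_T=1/T$. All LDPs have speed $T$.

To a point $\vartheta=(u,v,u',v')\in\dR^4$ we attach the error coordinates
\begin{equation}\label{coord}
\xi=\binom{u-a}{v-b},\qquad
\zeta=\frac1{\sqrt{1-\rho^2}}\left(\binom{u'-\alpha}{v'-\beta}-\rho\,\xi\right).
\end{equation}
For $s,j,k\ge0$, put
\[
G=\begin{pmatrix}j+k&1\\1&s\end{pmatrix},\qquad Q=\begin{pmatrix}j&1\\1&s\end{pmatrix},
\]
and define
\begin{equation}\label{I1}
\cI_1(\vartheta)=\inf\left\{\frac{\xi^\intercal GQ^{-1}G\xi+\zeta^\intercal GQ^{-1}G\zeta}{8}+\frac{j(u+vs)+ak}{sj-1}\right\},
\end{equation}
the infimum being over all $s,j,k\ge0$ such that
\[
sj>1,\qquad u+vs\ge0,\qquad u(j+k)+v=2j .
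\]
An empty infimum is $+\infty$. If $a\le2$ and $(u,u')=(a,\alpha)$, set $r=(\xi_2^2+\zeta_2^2)^{1/2}$ and
\begin{equation}\label{Iinf}
\cI_\infty(\vartheta)=\begin{cases}a(r+v)/2&\text{if }r\ge-2v,\\ -ar^2/(8v)&\text{if }r<-2v.\end{cases}
\end{equation}
In all other cases, set $\cI_\infty(\vartheta)=+\infty$.

\begin{thm}\label{T1}
Let $a>0$ and $b<0$. Under \eqref{H}, the WLSE $\wh\theta_T$ satisfies an LDP on $\dR^4$ with good rate function $\cI=\min(\cI_1,\cI_\infty)$.
\end{thm}

For the two parameters of $X$, the minimization can be carried out completely. Let $(u_-,u_+)=(a,4-a)$ if $a\le2$, and $u_-=u_+=(\sqrt{a^2+16a}-a)/2$ if $a>2$. Let $\ell=\big(10+\sqrt{64+9(a-2)^2}\big)/9$, and define
\begin{align*}
A_0(u)&=\sqrt{a^2+2(a-u)^2/(u-2)}\qquad\text{for }u>2,\\
A_1(u)&=\begin{cases}
+\infty&\text{if }u\le0,\\
\sqrt{a^2-8a+16a^2/u^2}&\text{if }0<u\le u_-,\\
4-a&\text{if }u_-<u\le u_+,\\
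A_0(u)&\text{if }u>u_+,
\end{cases}\\
A_2(u)&=\begin{cases}
6+\sqrt{(a-2)^2+16(2-u)}&\text{if }u\le\ell,\\
A_0(u)&\text{if }u>\ell,
\end{cases}\\
\phi(v)&=\begin{cases}-(v-b)^2/(4v)&\text{if }v\le b/3,\\ 2v-b&\text{if }v>b/3.\end{cases}
\end{align*}
For $a>2$, the functions $A_0$, $A_2$ and $\phi$ occur in \cite{dRl}, and the shape of $\phi$ goes back to \cite{FP,Z}. The function $A_1$ is the contribution of the weight.

\begin{thm}\label{T2}
Let $a>0$ and $b<0$. Under \eqref{H}, $\wh a_T$ and $\wh b_T$ satisfy LDPs with good rate functions given by $\cI_a(a)=0$,
\[
\cI_a(u)=\frac{|b|}4\Big(\min\big(A_1(u),A_2(u)\big)-a\Big)\quad(u\ne a),
\qquad
\cI_b(v)=\frac{\min(a,2)}2\,\phi(v).
\]
\end{thm}

For $a>2$ we can compare with the MLE. Let $\wt u=\big(4-a+2\sqrt{a^2-2a+4}\big)/3$ and
\[
\wt A(u)=\begin{cases}\Big(a^2-8u+32+8\sqrt{(a-u)^2-8(u-2)}\Big)^{1/2}&\text{if }u<\wt u,\\ A_0(u)&\text{if }u\ge\wt u.\end{cases}
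\]
In our notation, Corollaries 2.1 to 2.6 of \cite{dRl} state that $\wt a_T$ and $\wt b_T$ satisfy LDPs whose rate functions verify
\begin{equation}\label{mle}
\wt\cI_a=\frac{|b|}4\big(\min(\wt A,A_2)-a\big),\qquad \wt\cI_b\le\phi .
\end{equation}

\begin{thm}\label{T3}
Let $a>2$ and $b<0$. Then $\cI_b\ge\wt\cI_b$ on $\dR$. Moreover,
\[
\cI_a(u)>\wt\cI_a(u)\ \text{ if }u<\min(a/2,\wt u),\qquad
\cI_a(u)<\wt\cI_a(u)\ \text{ if }a/2<u<u_+,
\]
and the two functions agree elsewhere. In particular, $\cI_a\ge\wt\cI_a$ on $\dR$ if and only if $a\ge16/3$.
\end{thm}

For $a<2$, the function $\cI_a$ is discontinuous at $a$ and constant on $(a,4-a]$. To state the optimality of its jump, fix $b,\alpha,\beta,\rho$ and the initial state, and write $\dP_a$ for the law of \eqref{heston}. For any estimators $a_T^*$ based on the path of $(X,Y)$ on $[0,T]$, let
\[
\gamma^*(a)=\inf_{\eps>0}\ \liminf_{T\to\infty}\,-\frac1T\log\dP_a\big(|a_T^*-a|\ge\eps\big).
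\]

\begin{thm}\label{T4}
For $0<a<2$, put $\gamma(a)=|b|(2-a)/2$. Under \eqref{H}, for every $0<\eps<4-2a$,
\begin{equation}\label{gap}
\lim_{T\to\infty}\frac1T\log\dP_a\big(|\wh a_T-a|\ge\eps\big)=-\gamma(a).
\end{equation}
Conversely, for any estimators $a_T^*$, even depending on $b,\alpha,\beta,\rho$, we have $\gamma^*(a)\le\gamma(a)$ for all but countably many $a\in(0,2)$.
\end{thm}

Since $c_T$ may decrease arbitrarily slowly, these results also apply to the estimator of \cite{dR} with a small fixed constant. We write $\wh\theta_T^{\,c}$ for it.

\begin{cor}\label{C1}
For every closed set $\mathsf F$ and every open set $\mathsf O$ of $\dR^4$,
\begin{align*}
\limsup_{c\to0}\,\limsup_{T\to\infty}\frac1T\log\dP(\wh\theta_T^{\,c}\in\mathsf F)&\le-\inf_{\mathsf F}\cI,\\
\liminf_{c\to0}\,\liminf_{T\to\infty}\frac1T\log\dP(\wh\theta_T^{\,c}\in\mathsf O)&\ge-\inf_{\mathsf O}\cI .
\end{align*}
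If $a>2$ and $u<\min(a/2,\wt u)$, then for every sufficiently small fixed $c>0$, the ratio $\dP(\wh a_T^{\,c}\le u)/\dP(\wt a_T\le u)$ tends to zero exponentially fast.
\end{cor}

\begin{rem}
Theorem \ref{T3} compares the estimators one coordinate at a time, and says nothing about their joint rate functions. We do not compute the rate function for a given fixed $c$, nor for exponentially small $c_T$.
\end{rem}

\section{Asymptotic variance}

This section explains the choice \eqref{H}. Let $X$ have the stationary law, which is Gamma with shape $a/2$ and rate $|b|/2$. Time averages of integrable functions of $X_t$ converge a.s.\ to their stationary means \cite[Lemma 3]{Ov}. For fixed $c$, Theorem 2.2 of \cite{dR} states that $\sqrt T(\wh\theta_T-\theta)$ is asymptotically normal with covariance
\[
4\begin{pmatrix}\Omega_c&\rho\Omega_c\\ \rho\Omega_c&\Omega_c\end{pmatrix},
\qquad \Omega_c^{-1}=\Gamma^\intercal L^{-1}\Gamma,
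\]
where $\Gamma=\dE[\varphi\,(1,X)]$, $L=\dE[X\varphi\varphi^\intercal]$ and $\varphi=(1,X)^\intercal/(X+c)$.

\begin{prop}
For all $a>0$ and $0<c<c'$, the matrix $\Omega_{c'}-\Omega_c$ is positive semidefinite, with positive diagonal entries.
\end{prop}

\begin{proof}
Let $\nu$ be the size-biased law of $X$. Put $g_c(x)=1/(x+c)$ and $\kappa(c,c')=\operatorname{Cov}_\nu(g_c,g_{c'})$. This covariance is finite and positive for $c\ge0$ and $c'>0$. The matrix $\Gamma^\intercal L^{-1}\Gamma$ depends only on the span of the coordinates of $\varphi$. With the basis $(1,g_c-\nu(g_c))$, we find
\[
\Omega_c^{-1}=\begin{pmatrix}\iota(c)&1\\1&\dE[X]\end{pmatrix},
\qquad \iota(c)=\frac1{\dE[X]}+\dE[X]\,\frac{\kappa(0,c)^2}{\kappa(c,c)} .
\]
It is therefore enough to prove that $\iota(c')<\iota(c)$. We use a classical argument of total positivity \cite{Kar}. For $0\le p<q$, the determinant with rows $(1,g_p(x_n),g_q(x_n))$, $n=1,2,3$, is the Vandermonde determinant of the $x_n$ multiplied by $(q-p)\prod_n g_p(x_n)g_q(x_n)$. By Andr\'eief's identity, the matrix of $\nu$-inner products of $(1,g_0,g_c)$ with $(1,g_c,g_{c'})$ thus has a positive determinant. This means that $\kappa(0,c)\kappa(c,c')>\kappa(0,c')\kappa(c,c)$. The Cauchy--Schwarz inequality then gives
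\[
\frac{\kappa(0,c')}{\kappa(0,c)}<\frac{\kappa(c,c')}{\kappa(c,c)}\le\sqrt{\frac{\kappa(c',c')}{\kappa(c,c)}} .\qedhere
\]
\end{proof}

Hence no $c>0$ minimizes the variance. For $a>2$, the loss vanishes in the limit, so the differences in Theorem \ref{T3} cannot be seen in the CLT.

\begin{prop}
If $a>2$ and $c_T\to0$, then $\sqrt T(\wh\theta_T-\wt\theta_T)\to0$ in probability.
\end{prop}

\begin{proof}
Since $\dE[1/X]<\infty$, ergodicity and monotonicity in $c$ show that $\int_0^T(1/X_t-1/C_t)\dd t=o(T)$ a.s. Hence $\Gamma_T/T$ has the same invertible limit as for $c=0$. The errors in \eqref{est} are obtained by applying $\Gamma_T^{-1}$ to Brownian integrals of $2(1,X_t)^\intercal\sqrt{X_t}/C_t$. These differ from their values at $c=0$ by martingales with brackets $o(T)$, because
\[
X_t(1/X_t-1/C_t)^2\le1/X_t-1/C_t\qquad\text{and}\qquad X_t(1-X_t/C_t)^2\le c .
\]
Slutsky's lemma concludes the proof.
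\end{proof}

\section{Technical lemmas}

We introduce the additive functionals
\[
S_t=\int_0^tX_r\dd r,\quad J_t=\int_0^t\frac{X_r}{C_r^2}\dd r,\quad K_t=\int_0^t\frac{c}{C_r^2}\dd r,\quad N_t=\int_0^t\frac{X_r}{C_r}\dd r,
\]
and $I_t=\int_0^t\mathrm{d}r/C_r$. Thus $I_t=J_t+K_t$ and $N_t=t-cI_t$. Let
\[
M_t=2\int_0^t\binom{1/C_r}{1}\sqrt{X_r}\dd B_r,\qquad
\langle M\rangle_t=4\begin{pmatrix}J_t&N_t\\N_t&S_t\end{pmatrix},
\]
and let $M^\perp$ be the same integral against $W$. Denote by $\xi_T,\zeta_T$ the coordinates \eqref{coord} of $\wh\theta_T$. Adding $c$ times the first row to the second in \eqref{est}, we get
\begin{equation}\label{normal}
\begin{pmatrix}I_T&N_T\\T&S_T\end{pmatrix}\xi_T=M_T,\qquad
\begin{pmatrix}I_T&N_T\\T&S_T\end{pmatrix}\zeta_T=M_T^\perp .
\end{equation}
By It\^o's formula,
\begin{equation}\label{ito}
M_T=\binom{\log(C_T/C_0)-aK_T-(a-2)J_T-bN_T}{X_T-x_0-aT-bS_T}.
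\end{equation}
We shall study $i_T=I_T/T$ and the vectors
\[
V_T=(z_T,s_T,j_T,k_T,w_T)=\frac1T(X_T,S_T,J_T,K_T,M_T^\perp),\qquad U_T=(z_T,s_T,w_{T,2}).
\]
The smaller vector $U_T$ is needed for $a\le2$, where $i_T$ is not tight.

For $V=(z,s,j,k,w)\in[0,\infty)^4\times\dR^2$ and $U=(z,s,w_2)$, put
\[
m=\big(-ak-(a-2)j-b,\ z-a-bs\big)^\intercal
\]
and
\begin{equation}\label{R}
\cR(V)=\frac{m^\intercal Q^{-1}m+w^\intercal Q^{-1}w}8+\frac{jz+ak}{sj-1},\qquad
\cR_\infty(U)=\frac{m_2^2+w_2^2}{8s}+\frac{az}{2s}.
\end{equation}
We set $\cR=+\infty$ if $sj\le1$, and $\cR_\infty=+\infty$ if $s=0$. The level sets of $\cR_\infty$ are compact subsets of $\{s>0\}$.

For $sj>1$, let $\Psi(V)\in\dR^4$ be the point with coordinates $\xi=G^{-1}m$ and $\zeta=G^{-1}w$. The equation $G\xi=m$ reads
\begin{equation}\label{constr}
u(j+k)+v=2j,\qquad u+vs=z,
\end{equation}
so that $\cI_1(\vartheta)=\inf\{\cR(V):\Psi(V)=\vartheta\}$.

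For $s>0$, let $\Psi_\infty(U)$ be the point with $\xi=(0,m_2/s)^\intercal$ and $\zeta=(0,w_2/s)^\intercal$. On $\{\Psi_\infty=\vartheta\}$ we have $z=a+vs\ge0$ and $\cR_\infty=r^2s/8+a^2/(2s)+av/2$. Minimizing in $s$ shows that $\cI_\infty(\vartheta)=\inf\{\cR_\infty(U):\Psi_\infty(U)=\vartheta\}$ when $a\le2$.

\begin{lem}\label{L1}
\textup{(i)} Let $sj>1$ and let $\mathsf O$ be a neighborhood of $\Psi(V)$. There is a neighborhood $\mathsf O'$ of $V$ such that, for large $T$, $V_T\in\mathsf O'$ implies $\wh\theta_T\in\mathsf O$.

\textup{(ii)} For every compact set $\cK\subset\{s>0\}$ and every $\eps>0$,
\[
\lim_{R\to\infty}\limsup_{T\to\infty}\frac1T\log\dP\big(U_T\in\cK,\ i_T\ge R,\ |\wh\theta_T-\Psi_\infty(U_T)|>\eps\big)=-\infty .
\]
\end{lem}

\begin{proof}
We have $N_T/T=1-c\,i_T$ and
\begin{equation}\label{logC}
|\log C_T|\le|\log c|+\sqrt{X_T}\le|\log c|+\sqrt T\,(1+z_T).
\end{equation}
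So (i) follows from \eqref{H}, \eqref{normal} and \eqref{ito}.

For (ii), divide the first rows of \eqref{normal} by $I_T$ and the second rows by $T$. Note that $0\le N_T/I_T\le1/R$. If $\delta$ is small and $R,T$ are large, the event in (ii) therefore forces $|M_{T,1}|\ge\delta I_T$ or $|M^\perp_{T,1}|\ge\delta I_T$. Both martingales have bracket $4J_T\le4I_T$. The exponential supermartingales with parameters $\pm\delta/4$ then bound the probability by $4\exp(-\delta^2RT/8)$.
\end{proof}

For $\lambda,\mu>0$ and $\eta\in\dR^2$, we define affine functions $F$ and $F_\infty$ by
\begin{align*}
8F(V)={}&2ab+2\lambda(2+\mu)+2(\lambda-b)z+(b^2-\lambda^2)s\\
&+\big((a-2)^2-\mu^2\big)j+2a(a-2+\mu)k+2\eta^\intercal w-\eta^\intercal Q\eta,\\
8F_\infty(U)={}&2a(b+\lambda)+2(\lambda-b)z+(b^2-\lambda^2)s+2\eta_2w_2-\eta_2^2s .
\end{align*}

\begin{lem}\label{L2}
We have $\cR=\sup F$ and $\cR_\infty=\sup F_\infty$, the suprema being over $\lambda,\mu,\eta$. If $sj>1$, the first one is attained at the solution of
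\begin{equation}\label{crit}
\lambda s=z+2+\mu,\qquad \mu j=ak+\lambda,\qquad Q\eta=w,
\end{equation}
and
\begin{equation}\label{Rexp}
\begin{split}
8\cR(V)={}&2ab-2bz+b^2s+(a-2)^2j+2a(a-2)k\\
&+\frac{j(z+2)^2+2ak(z+2)+a^2k^2s}{sj-1}+w^\intercal Q^{-1}w .
\end{split}
\end{equation}
If $s>0$, the second one is attained at $\lambda=(z+a)/s$ and $\eta_2=w_2/s$.
\end{lem}

\begin{proof}
The part of $8F$ that depends on $(\lambda,\mu)$ is
\[
2\lambda(z+2)+2ak\mu+2\lambda\mu-s\lambda^2-j\mu^2 .
\]
If $sj\le1$, choose $t>0$ with $2t\ge s+jt^2$. Taking $\mu=t\lambda$ and $\lambda\to\infty$ shows that the supremum is infinite.

If $sj>1$, this quadratic function is strictly concave. Its critical point is given by \eqref{crit} and has positive coordinates, and the maximum of $8F$ is the right-hand side of \eqref{Rexp}. On the other hand, $m=(-ak,z-2)^\intercal-Q\,(a-2,b)^\intercal$. Expanding, we see that $m^\intercal Q^{-1}m+w^\intercal Q^{-1}w$ is the same expression with $z-2$ in place of $z+2$. The difference is $8(jz+ak)/(sj-1)$, in agreement with \eqref{R}. The claims on $F_\infty$ are immediate.
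\end{proof}

From now on we write
\[
p_\pm=\frac{2-a\pm\mu}4,\qquad q_\pm=\frac{-b\pm\lambda}4 .
\]
The next lemma is the key to the upper bound.

\begin{lem}\label{L3}
For all $\lambda,\mu,\eta$, there are deterministic $\eps_T\to0$ such that
\begin{align}
\dE\exp\big(TF(V_T)-\eps_TT(1+z_T+s_T+i_T)\big)&\le1,\label{exp1}\\
\dE\exp\big(TF_\infty(U_T)-\eps_TT(1+s_T)\big)&\le1.\label{exp2}
\end{align}
\end{lem}

\begin{proof}
Let $\cL=2x\partial_x^2+(a+bx)\partial_x$ and $h_{p,q}(x)=(x+c)^pe^{qx}$. For $p\in\{p_-,p_+\}$ and $q\in\{q_-,q_+\}$,
\begin{equation}\label{gen}
-\frac{\cL h_{p,q}}{h_{p,q}}=\frac{(a-2)^2-\mu^2}8\,\frac x{(x+c)^2}+\frac{b^2-\lambda^2}8\,x-\frac{apc}{(x+c)^2}-\frac{p(b+4q)x}{x+c}-aq .
\end{equation}
The first two terms do not depend on the choice of signs. We take the test function
\[
h=h_{p_+,q_-}+c^{\mu/4}h_{p_-,q_-}+c\,h_{p_+,q_+}.
\]
Its second summand dominates near zero, and its third one near infinity. Let $\omega_0,\omega_1,\omega_2$ be the three summands divided by $h$. Then $-\cL h/h$ is the average, with these weights, of three instances of \eqref{gen}. It follows that
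\begin{equation}\label{gen2}
-\frac{\cL h}{h}=\frac{(a-2)^2-\mu^2}8\,\frac x{(x+c)^2}+\frac{b^2-\lambda^2}8\,x-\frac{ap_-c}{(x+c)^2}+\lambda p_+-aq_-+E(x),
\end{equation}
where $|E(x)|$ is at most a constant, independent of $x$ and $c$, times
\[
\frac{(1-\omega_1)c}{(x+c)^2}+\omega_1+\omega_2+\frac c{x+c}.
\]
The weights lie in $[0,1]$ and satisfy
\[
1-\omega_1\le\frac{(x+c)^{\mu/2}}{c^{\mu/4}}\big(1+ce^{\lambda x/2}\big),\qquad
\omega_1\le\frac{c^{\mu/4}}{(x+c)^{\mu/2}},\qquad \omega_2\le ce^{\lambda x/2}.
\]
We split the half-line at $x+c=c^{3/4}$, at $x+c=c^{1/4}$ and at $\lambda x=|\log c|$ respectively. This gives, for all $x\ge0$,
\[
\frac{(1-\omega_1)c}{x+c}\le(1+e^{\lambda/2})c^{\mu/8}+c^{1/4},\qquad
\omega_1\le c^{\mu/8}+\frac{c^{1/4}}{x+c},\qquad
\omega_2\le\sqrt c+\frac{\lambda x}{|\log c|}.
\]
Hence $|E(x)|\le o(1)\big(1+x+1/(x+c)\big)$ uniformly in $x$.

Since $B$ and $W$ are orthogonal,
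\[
\frac{h(X_t)}{h(x_0)}\exp\left(-\int_0^t\frac{\cL h}h(X_r)\dd r+\frac14\eta^\intercal M_t^\perp-\frac1{32}\eta^\intercal\langle M^\perp\rangle_t\,\eta\right)
\]
is a positive local martingale, and its mean at time $T$ is at most $1$. Moreover $h(x_0)=O(1)$ and $\log h(X_T)\ge q_+X_T+p_+\log C_T+\log c$. Now \eqref{exp1} follows from \eqref{gen2}, \eqref{logC}, \eqref{H} and the identity $4(\lambda p_+-aq_-)=ab+\lambda(2+\mu)$.

For \eqref{exp2}, take $h=e^{q_-x}+ce^{q_+x}$ and $\eta_1=0$. Then $-\cL h/h$ equals $(b^2-\lambda^2)x/8-aq_-$ up to $O(\sqrt c+x/|\log c|)$, and we conclude in the same way.
\end{proof}

\section{Proof of the large deviation principle}

We begin with the lower bounds for $V_T$ and $U_T$.

\begin{prop}\label{low}
\textup{(i)} If $sj>1$ and $\mathsf O$ is a neighborhood of $V$, then
\[
\liminf_{T\to\infty}T^{-1}\log\dP(V_T\in\mathsf O)\ge-\cR(V).
\]
\textup{(ii)} If $a\le2$, $s>0$ and $\mathsf O$ is a neighborhood of $U$, then for every $R$,
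\[
\liminf_{T\to\infty}T^{-1}\log\dP(U_T\in\mathsf O,\ i_T\ge R)\ge-\cR_\infty(U).
\]
\end{prop}

\begin{proof}
(i) It suffices to construct probabilities $\dQ_T$, with densities $Z_T$ with respect to $\dP$, under which $V_T\to V$ and $T^{-1}\log Z_T\to\cR(V)$ in probability. Let $\lambda,\mu,\eta$ solve \eqref{crit}. By \eqref{H}, the number $p_*=\min\big(1/c,\sqrt{T/\log(T/c)}\big)$ satisfies
\begin{equation}\label{pstar}
p_*\to\infty,\qquad p_*\le1/c,\qquad p_*\log(T/c)=o(T).
\end{equation}
Set
\[
t_*=\frac1\lambda\log\Big(1+\frac{\lambda zT}{4p_*}\Big),\qquad T_1=T-t_*,\qquad
\sigma=T_1\wedge\inf\{t\ge0:J_t\ge akT/\mu\}.
\]
Note that $t_*=O(\log T)$. Let $(p,q)$ be the process equal to
\[
(p_-,q_-)\ \text{ on }[0,\sigma],\qquad (p_+,q_-)\ \text{ on }(\sigma,T_1],\qquad (p_*,q_+)\ \text{ on }(T_1,T].
\]
Let $Z$ be the stochastic exponential of $\int\chi\dd B+\int\chi'\dd W$, where
\[
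\chi=2\sqrt X\,(p/C+q),\qquad \chi'=\tfrac12\sqrt X\,(\eta_1/C+\eta_2).
\]
For fixed $T$, these integrands are bounded until $X$ reaches a level $n$. Under the change of probability stopped at that time, the drift of $X$ has linear growth, uniformly in $n$. By Gronwall's lemma, the level $n$ is then reached before $T$ with probability $O(1/n)$. Hence $\dE[Z_T]=1$.

Under $\dQ_T$, there is a Brownian motion $\bar B$ such that, for every real $r$,
\begin{align}
\mathrm{d}X&=a\dd t+4p\dd N+(b+4q)\dd S+2\sqrt X\dd\bar B,\label{q1}\\
\mathrm{d}\log C&=a\dd K+(a-2+4p)\dd J+(b+4q)\dd N+2\sqrt X\,C^{-1}\dd\bar B,\label{q2}\\
\mathrm{d}C^r&=rC^r\big(\mathrm{d}\log C+2r\dd J\big).\label{q3}
\end{align}
All the stochastic integrals are square integrable, since $C\ge c$ and the coefficients have linear growth. In the rest of the proof, expectations and limits in probability refer to $\dQ_T$, and $\Delta$ denotes an increment over the phase under study. We fix $r=\min(1,\mu/4)$.

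On $[0,T_1]$, the drift of $X$ is at most a constant minus $\lambda X$. Therefore
\begin{equation}\label{mom}
\sup_{t\le T_1}\dE[X_t]=O(1),\qquad \dE[X_\sigma]+\lambda\dE[S_\sigma]=O(1+\dE[\sigma]).
\end{equation}

\emph{First phase: a short stay near the level $c$.} Here $a-2+4p=-\mu$ and $b+4q=-\lambda$. As $J_\sigma\le akT/\mu$ and $\log C\le X$, \eqref{q2} and \eqref{mom} give $\dE[K_\sigma]=O(T)$. Thus $\dE[I_\sigma]=O(T)$. Since $c/C\le(c/C)^r$, we have
\[
C^r\dd K\le c^r\dd I,\qquad C^r\dd N\ge(C^r-c^r)\dd t .
\]
In \eqref{q3}, the coefficient $2r-\mu$ of $\mathrm{d}J$ is negative. Taking expectations, we get
\[
\dE\int_0^\sigma C_t^r\dd t=O(1+c^rT)=o(T).
\]
For every $\eps>0$ we have $1\le\eps^{-r}C^r+\eps/C$, and so $\dE[\sigma]=o(T)$. By \eqref{mom} and \eqref{H}, the variables $X_\sigma$, $S_\sigma$, $N_\sigma$ and $\log C_\sigma$ are all $o(T)$ in $L^1$. Also $\sigma<T_1$ with probability tending to one. The martingale in \eqref{q2} has variance $O(T)$, and we obtain
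\begin{equation}\label{ph1}
T^{-1}\Delta(J,K,N,S)\longrightarrow(ak/\mu,\ k,\ 0,\ 0).
\end{equation}

\emph{Second phase: the bulk of the path.} Here $a-2+4p=\mu$ and $b+4q=-\lambda$. At both ends of the phase, $X$ and $\log C$ are $o(T)$ in $L^1$. So \eqref{q2} gives $\dE[\Delta I]=O(T)$, and consequently $\Delta N/T\to1$. We apply \eqref{q3} with the exponent $-r$ and multiply by $c^r$. With H\"older's inequality, this gives
\[
r\min(a,\mu/2)\,\dE\int_\sigma^{T_1}\Big(\frac cC\Big)^r\dd I
\le1+r\lambda\,\dE\int_\sigma^{T_1}\Big(\frac cC\Big)^r\dd t
\le1+r\lambda T^{1-r}\big(c\,\dE[\Delta I]\big)^r .
\]
The right-hand side is $o(T)$ and $\mathrm{d}K\le(c/C)^r\dd I$, so $\Delta K/T\to0$. The martingales in \eqref{q1} and \eqref{q2} have variances $O(T)$. These two equations therefore yield
\begin{equation}\label{ph2}
T^{-1}\Delta(J,K,N,S)\longrightarrow\big(\lambda/\mu,\ 0,\ 1,\ (2+\mu)/\lambda\big).
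\end{equation}

\emph{Third phase: the final rise.} If $z=0$, this phase is empty and $X_T/T\to0$. Suppose that $z>0$, so that $t_*\to\infty$. Here $b+4q=\lambda$, and $\dE[X_{T_1+t}]=O(p_*e^{\lambda t})$. By \eqref{q2}, Jensen's inequality and $p_*\le1/c$, we have for large $T$, uniformly in $t\le t_*$,
\begin{equation}\label{third}
a\,\dE[K_{T_1+t}-K_{T_1}]+2p_*\,\dE[J_{T_1+t}-J_{T_1}]=O(|\log c|+t).
\end{equation}
By \eqref{pstar}, the quantities $\Delta K$, $p_*^2\Delta J$ and $p_*\Delta N$ are thus $o(T)$ in $L^1$. Next, \eqref{q1} gives
\[
\frac{e^{-\lambda t_*}X_T}{p_*}=\frac{X_{T_1}}{p_*}+\int_0^{t_*}e^{-\lambda t}\Big(\frac a{p_*}+4-\frac{4c}{C_{T_1+t}}\Big)\dd t+\frac2{p_*}\int_0^{t_*}e^{-\lambda t}\sqrt{X_{T_1+t}}\dd\bar B_{T_1+t}.
\]
The last term has variance $O(1/p_*)$. By \eqref{third} and an integration by parts, the term containing $c/C$ has mean $O(c|\log c|)$. So the left-hand side tends to $4/\lambda$. Since $p_*e^{\lambda t_*}\sim\lambda zT/4$, we get $X_T/T\to z$. Finally $\dE[\Delta S]=O(T)$, and \eqref{q1} gives
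\begin{equation}\label{ph3}
T^{-1}\Delta(J,K,N,S)\longrightarrow(0,\ 0,\ 0,\ z/\lambda).
\end{equation}

\emph{The total cost.} Add \eqref{ph1}, \eqref{ph2} and \eqref{ph3}, and compare with \eqref{crit}. We see that $(z_T,s_T,j_T,k_T)\to(z,s,j,k)$ and $N_T/T\to1$. Under $\dQ_T$, the drift of $M^\perp$ is $\langle M^\perp\rangle\eta/4$, so $w_T\to Q\eta=w$.

Up to a martingale with bracket $\int_0^T(\chi^2+\chi'^2)\dd t$, the variable $\log Z_T$ is half of this bracket. Since $\frac12\chi^2\dd t=2p^2\dd J+4pq\dd N+2q^2\dd S$, we obtain
\[
\frac{\log Z_T}T\longrightarrow2p_-^2\frac{ak}\mu+\Big(2p_+^2\frac\lambda\mu+4p_+q_-+2q_-^2\frac{2+\mu}\lambda\Big)+2q_+^2\frac z\lambda+\frac{\eta^\intercal Q\eta}8 .
\]
Eight times this limit is
\[
(a-2+\mu)^2\frac{ak}\mu+\Big(2ab+2\lambda+b^2\frac{2+\mu}\lambda+(a-2)^2\frac\lambda\mu\Big)+(\lambda-b)^2\frac z\lambda+\eta^\intercal Q\eta .
\]
Eliminating $s$, $j$ and $w$ from $8F(V)$ by means of \eqref{crit} gives the same expression. By Lemma \ref{L2}, the limit is $\cR(V)$.

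(ii) Take $\lambda=(z+a)/s$ and $\eta=(0,w_2/s)^\intercal$. Use $(p,q)=(0,q_-)$ on $[0,T_1]$, followed by the same third phase. On $[0,T_1]$, $X$ is a CIR process with parameters $(a,-\lambda)$, so $S_{T_1}/T\to a/\lambda$. Since $a\le2$, the stationary mean of $1/X$ is infinite. Ergodicity and monotonicity in $c$ then give $i_T\to\infty$. As above, $U_T\to U$ and
\[
\frac{\log Z_T}T\longrightarrow2q_-^2\frac a\lambda+2q_+^2\frac z\lambda+\frac{w_2^2}{8s}=F_\infty(U)=\cR_\infty(U).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Lower bound.} The bound with $\cI_1$ follows from parts (i) of Proposition \ref{low} and Lemma \ref{L1}. The bound with $\cI_\infty$ follows from parts (ii), applied with a small compact neighborhood of $U$ and a large $R$.

\emph{Upper bound.} Lemmas \ref{L2} and \ref{L3} and Markov's inequality have three consequences.
\begin{enumerate}
\item[(a)] If $L<\cR(V)$, then $V$ has a neighborhood $\mathsf O$ such that $\dP(V_T\in\mathsf O)\le e^{-LT}$ for large $T$.
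\item[(b)] The same holds for $U_T$ and $\cR_\infty$. Moreover, \eqref{exp2} with $\lambda=|b|/2$ and $\eta_2=\pm|b|/2$ shows that $U_T$ is exponentially tight. So $U_T$ satisfies the upper bound with rate $\cR_\infty$ on all closed sets.
\item[(c)] If $a>2$, then $i_T$ is exponentially tight, by \eqref{exp1} with $\lambda=|b|/2$, $\mu=(a-2)/2$ and $\eta=0$.
\end{enumerate}
Let $\mathsf F$ be closed, let $\mathsf F^\eps$ be its closed $\eps$-neighborhood, and fix $L>0$. Call an event negligible if its probability is at most $e^{-LT}$ for large $T$. By (b), there is a compact set $\cK\subset\{s>0\}$ such that $\{U_T\notin\cK\}$ is negligible.

Take $R$ large. If $a>2$, then $\{i_T\ge R\}$ is negligible by (c). If $a\le2$, then Lemma \ref{L1}(ii) and (b) give
\[
\limsup_{T\to\infty}\frac1T\log\dP\big(\wh\theta_T\in\mathsf F,\ U_T\in\cK,\ i_T\ge R\big)\le-\min\Big(L,\ \inf_{\mathsf F^\eps}\cI_\infty\Big).
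\]
Next, $\dP(i_T\le R,\ |w_{T,1}|\ge R')\le2\exp(-R'^2T/(8R))$, which is negligible for large $R'$. On the remaining event, $V_T$ lies in a fixed compact set. At each point $V$ of this set, either $\cR(V)\ge\inf_{\mathsf F}\cI_1$ and we apply (a), or $sj>1$ and $\Psi(V)\notin\mathsf F$, and we apply Lemma \ref{L1}(i). A finite covering now gives
\[
\limsup_{T\to\infty}\frac1T\log\dP(\wh\theta_T\in\mathsf F)\le-\min\Big(L,\ \inf_{\mathsf F}\cI_1,\ \inf_{\mathsf F^\eps}\cI_\infty\Big).
\]
The level sets of $\cI_\infty$ are compact, so we may let $\eps\to0$ and $L\to\infty$.

\emph{Goodness.} Let $\vartheta_n=\Psi(V_n)$ with $\limsup\cR(V_n)\le L$. It suffices to find a limit point $\vartheta$ with $\cI(\vartheta)\le L$. For $y\in\dR^2$, we have $y^\intercal Q^{-1}y\ge\max(y_1^2/j,\,y_2^2/s)$. Hence
\[
\cR(V)\ge\min(1,2/a)\,\cR_\infty(U),\qquad m_1^2+w_1^2\le8j\,\cR(V).
\]
Along a subsequence, $U_n$ thus converges to some $U$ with $s>0$. If $j_n+k_n$ has a bounded subsequence, then so has $V_n$. We conclude by the lower semicontinuity of $\cR$, which follows from Lemma \ref{L2}. Otherwise $j_n+k_n\to\infty$, and $m_1$ and $w_1$ are $o(j_n+k_n)$. By the definition of $m_1$, this forces $a\le2$. It also gives $\vartheta_n\to\Psi_\infty(U)$, and $\cR_\infty(U)\le L$.
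\end{proof}

\section{Computation of the marginal rate functions}

\begin{proof}[Proof of Theorem \ref{T2}]
By the contraction principle \cite[Theorem 4.2.1]{DZ}, we have to minimize $\cI$ with $v$ fixed, or with $u$ fixed. In both cases we may take $w=0$.

\emph{The estimator of $b$.} Let $sj>1$, $i=j+k$ and $t=i/(is-1)$. We have $v-b=y^\intercal m$ with $y=(-1,i)^\intercal/(is-1)$, and $y^\intercal Qy\le y^\intercal Gy=t$. The Cauchy--Schwarz inequality gives $m^\intercal Q^{-1}m\ge(v-b)^2/t$. By \eqref{constr},
\[
v+2t=\frac{iz+2k}{is-1}\ge0,\qquad
\frac{jz+ak}{sj-1}\ge\frac{iz+ak}{is-1}\ge\frac{\min(a,2)}2\,(v+2t).
\]
Therefore
\[
\cR(V)\ge\frac{\min(a,2)}2\ \min_{t>0,\ t\ge-v/2}\Big(\frac{(v-b)^2}{8t}+v+2t\Big)=\frac{\min(a,2)}2\,\phi(v).
\]
If $a>2$, equality holds for the minimizing $t$ and for $k=0$, $j=|b|/(a-2)$, $s=1/j+1/t$, $z=2+v/t$. If $a\le2$, the minimum of \eqref{Iinf} over $\zeta_2$ is $a\phi(v)/2$. This proves the formula for $\cI_b$.

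\emph{The estimator of $a$.} We have $\cI(\theta)=0$. For $a\le2$ this is clear from \eqref{Iinf}, and for $a>2$ it follows by taking $v=b$ above. Let now $u\ne a$, so that only $\cI_1$ matters. Put $g=u-2$, $x=sj-1>0$ and $y=sk\ge0$. Eliminating $v$ from \eqref{constr} leaves the single constraint
\begin{equation}\label{lin}
z+uy+gx=2 .
\end{equation}
By \eqref{Rexp}, $8\cR=2ab-2bz+b^2s+H/s$, where
\[
H=(a-2)^2(1+x)+2a(a-2)y+(z+2)^2+\frac{(z+2+ay)^2}x .
\]
Note that $H\ge(z+2)^2$, since $(a-2)^2x+a^2y^2/x\ge2a|a-2|y$. The variable $s>0$ is free, and minimizing over it gives
\[
\cI_a(u)=\frac{|b|}4\Big(\inf\big(z+\sqrt H\big)-a\Big),
\]
where the infimum is over $x>0$ and $y,z\ge0$ satisfying \eqref{lin}.

\emph{Reduction to $yz=0$.} Take a feasible point, and let $A$ and $f$ be the values there of $z+\sqrt H$ and $(z+2+ay)/x$. The feasible points with $z+2+ay=fx$ form a closed polyhedron containing no line. On it, the function $H-z^2+2Az$ is affine and at least $2Az\ge0$. It equals $A^2$ at the chosen point. It attains its minimum at a vertex, where necessarily $yz=0$. At this vertex, $2Az\le A^2$ and $H\le(A-z)^2$, so $z+\sqrt H\le A$.

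\emph{The case $z=0$.} There is no feasible point if $u\le0$. If $u>0$, then $y=(2-gx)/u$, the constraint is $gx\le2$, and
\[
H=a^2-8a+8+\frac{8a^2}{u^2}+\frac4{u^2}\Big((a-u)^2x+\frac{(a+u)^2}x\Big).
\]
The unconstrained minimum is at $x=(a+u)/|a-u|$. For $u<a$, it equals $a^2-8a+16a^2/u^2$, and it is feasible if and only if $u^2+au\le4a$. For $u>a$, it equals $(4-a)^2$, and it is feasible if and only if $u\le4-a$. When it is not feasible, the minimum is at $x=2/g$, where $H=A_0(u)^2$. So the infimum of $\sqrt H$ is $A_1(u)$.

\emph{The case $y=0$.} Now $z=2-gx\ge0$. With $D=(a-2)^2-16g$ and $f=g+4/x$, we have $H=(1+x)(D+f^2x)$.

If $u\le\ell$, then $D\ge0$, $\sqrt D\ge3g$ and, as $u\neq a$, $\sqrt D>g$. The Cauchy--Schwarz inequality gives $\sqrt H\ge\sqrt D+fx$, that is, $z+\sqrt H\ge6+\sqrt D$. Equality holds at the feasible point
\begin{equation}\label{x2}
x_2=4/(\sqrt D-g).
\end{equation}
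If $u>\ell$, then $g>0$, $f\ge3g$ and $\delta=f^2-D>0$. Since $H=(1+x)^2f^2-(1+x)\delta$,
\[
\frac{\mathrm{d}H}{\mathrm{d}x}=2gf(1+x)-\delta,\qquad \sqrt H\ge f(1+x)-\delta/f .
\]
Hence $\mathrm{d}H/\mathrm{d}x-2g\sqrt H\le-\delta(1-2g/f)<0$. So $z+\sqrt H$ decreases in $x$, and its minimum is $A_0(u)$, attained at $x=2/g$. In both cases the infimum is $A_2(u)$.
\end{proof}

\section{Proofs of the comparison and optimality results}

\begin{proof}[Proof of Theorem \ref{T3}]
The claim on $\cI_b$ follows from Theorem \ref{T2} and \eqref{mle}. We keep the notation $g$ and $D$. On the interval $\{x>0:gx\le2\}$, consider the strictly convex function
\[
\wt H(x)=a^2-8u+32+\big((a-u)^2-8g\big)x+\frac{16}x .
\]
Its minimum is $\wt A(u)^2$. It is attained in the interior if $u<\wt u$, and at $x=2/g$ otherwise. For $u>2$ we have $\wt H(2/g)=A_0(u)^2$, and so
\begin{equation}\label{A0}
\wt A(u)\le A_0(u),\quad\text{with strict inequality if and only if }u<\wt u .
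\end{equation}

We first compare $\wt A$ with $A_2$. For $u<\ell$, expanding shows that
\[
\wt H(x)=A_2(u)^2-2\big(A_2(u)-a\big)(2-gx)+\frac{16}x\Big(1-\frac x{x_2}\Big)^2 .
\]
At the point \eqref{x2} we have $z=2-gx_2>0$. Hence $\cR>0$ there by \eqref{R}, which means that $A_2(u)>a$. It follows that $\wt A(u)^2\le\wt H(x_2)<A_2(u)^2$. For $u\ge\ell$ we have $A_2=A_0$. With \eqref{A0}, we obtain
\begin{equation}\label{A2}
\wt A\le A_2\ \text{ on }\dR,\qquad \wt A<A_2\ \text{ on }(-\infty,\wt u).
\end{equation}

We now compare $\wt A$ with $A_1$. The numbers $u_+$ and $\wt u$ are the unique positive roots of
\[
\pi_1(u)=u^2+au-4a\qquad\text{and}\qquad\pi_2(u)=4u(u-2)-(a-u)^2,
\]
and $2<u_+<\min(a,4)$. For $0<u<u_+$, the point $x_1=4u/((a-u)(4-u))$ satisfies $x_1>0$ and $gx_1<2$. Expanding again,
\[
\wt H(x)=A_1(u)^2+\frac{8a(2u-a)}{u^2}\,(2-gx)+\frac{16}x\Big(1-\frac x{x_1}\Big)^2 .
\]
If $u<a/2$, the choice $x=x_1$ gives $\wt A(u)<A_1(u)$. If $u=a/2$, there is equality. If $u>a/2$, the last two terms are nonnegative and never vanish together, so $\wt A(u)>A_1(u)$. Outside $(0,u_+)$, we have $A_1=+\infty$ for $u\le0$, and $A_1=A_0$ for $u\ge u_+$, where \eqref{A0} applies.

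It remains to order the three thresholds. We have
\[
\pi_2(u)-\pi_1(u)=(2u-a)(u+a-4),\qquad \pi_1(a/2)=\pi_2(a/2)=\frac{a(3a-16)}4 .
\]
Thus $a/2<\wt u<u_+$ if $a<16/3$, and $u_+<\wt u<a/2$ if $a>16/3$. The three numbers coincide if $a=16/3$. In every case, $A_1>\wt A$ exactly on $u<\min(a/2,\wt u)$, and $A_1<\wt A$ exactly on $a/2<u<u_+$. Together with \eqref{A2}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Lemma \ref{L2} with $\lambda=|b|$, $\mu=2-a$ and $\eta=0$ gives $\cR\ge\gamma(a)$. So $\cI_a(u)\ge\gamma(a)$ for $u\ne a$. By Theorem \ref{T2}, equality holds on $(a,4-a]$. This proves \eqref{gap}.

For the converse we use a testing argument in the spirit of Bahadur \cite{Bah}. Let $\dQ$ be the law of \eqref{heston} with parameters $(4-a,\ b,\ \alpha+\rho(4-2a),\ \beta)$. Under $\dQ$, the process $X$ stays positive and $T^{-1}\int_0^T\mathrm{d}t/X_t\to|b|/(2-a)$ a.s.

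Let $0\le h<(2-a)(1-\rho^2)$. Until $X$ leaves $(1/n,n)$, the law $\dP_{a+h}$ is obtained from $\dQ$ by giving $(B,W)$ the drift
\[
\frac1{2\sqrt{X_t}}\Big(h-(4-2a),\ -\frac{\rho h}{\sqrt{1-\rho^2}}\Big).
\]
Let $Z^h$ be the corresponding stochastic exponential under $\dQ$. Letting $n\to\infty$, we get $\dP_{a+h}(E)\ge\dE_\dQ[Z_T^h\mathbf 1_E]$ for every event $E$ observed by time $T$. Moreover, $\dQ$-a.s.,
\[
-\frac1T\log Z_T^h\longrightarrow\frac{|b|}{8(2-a)}\Big((4-2a)^2-4(2-a)h+\frac{h^2}{1-\rho^2}\Big)\le\gamma(a).
\]
If $h>0$, one of the events $\{|a_T^*-a|\ge h/2\}$ and $\{|a_T^*-a-h|\ge h/2\}$ has $\dQ$-probability at least $1/2$ along a sequence $T\to\infty$. Using $Z^0$ in the first case and $Z^h$ in the second, we obtain
\[
\min\big(\gamma^*(a),\gamma^*(a+h)\big)\le\gamma(a).
\]
So if $\gamma^*(a)>\gamma(a)$, then $\gamma^*(a+h)\le\gamma(a+h)+|b|h/2$ for all small $h>0$. For each $n$, every point of the set $\{\gamma^*>\gamma+1/n\}$ is therefore isolated from the right in that set. Such a set is countable, and the theorem follows.
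\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Suppose that one of the two bounds fails. Then it fails, by a fixed margin, along some $c_n\to0$ and some increasing $T_n\ge n|\log c_n|$. Setting $c_T=c_n$ on $[T_n,T_{n+1})$ gives a family that satisfies \eqref{H} and contradicts Theorem \ref{T1}.

For $a>2$, the functions $\cI_a$ and $\wt\cI_a$ are continuous and decreasing on $(-\infty,a]$. The last claim thus follows from the upper bound, \eqref{mle} and Theorem \ref{T3}.
\end{proof}

\section{Numerical values}

The table evaluates the formulas of Section 2 for $b=-4$.
\[
\begin{array}{ll|ccccc}
 & &u=0&u=1&u=2&u=3&u=4\\ \hline
a=1&\cI_a(u)&10.74&0&2.00&2.00&2.16\\ \hline
a=3&\cI_a(u)&8.74&7.12&1.58&0&0.16\\
 &\wt\cI_a(u)&6.00&4.79&2.74&0&0.16\\ \hline
a=6&\cI_a(u)&6.93&5.66&4.00&1.35&0.32\\
 &\wt\cI_a(u)&5.21&4.29&3.17&1.35&0.32
\end{array}
\]
The first row uses the parameters with which the choice of $c$ was simulated in \cite{dR}. It shows the plateau of height $\gamma(1)=2$ on $(1,3]$. For $a=3$, the two rate functions cross at $u=3/2$. For $a=6$, the rate of the WLSE is nowhere below that of the MLE.

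\end{document}
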